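# A Short Proof of the Asymptotic Optimality of Halo-Based Density Estimates

Claude

*Autonomous unpublished manuscript*

**Summary.** Devroye (1989) selects between a kernel estimate and an estimate tailored to a class $T$ of densities by thresholding their $L_1$ distance. His main theorem states that the selected estimate asymptotically has the risk of the tailored estimate on $T$, and that of the kernel estimate elsewhere. We give a short, self-contained proof. Outside $T$ it is a single deterministic inequality, which replaces both the exponential convergence theorem and the universal lower bound for the kernel estimate. We also shorten and strengthen the treatment of the normal class.

*AMS subject classifications:* 62G07, 62G20.

*Key words:* Density estimation, kernel estimate, $L_1$ error, asymptotic optimality, model selection, normal density.

## 1. Problem statement

Suppose that an estimate $t_n$ is accurate on a class $T$ of densities, and that a kernel estimate $g_n$ is held in reserve in case the true density $f$ lies elsewhere. The halo rule of Devroye (1989) reports $t_n$ when the two estimates are within $L_1$ distance $q_n$, and $g_n$ otherwise. The main result of that paper, its Theorem 2, says that this rule asymptotically loses nothing by not knowing whether $f\in T$.

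The original proof rests on three earlier theorems about the $L_1$ error of the kernel estimate:

1. It is concentrated around its mean (Devroye, 1988).
2. It exceeds a fixed level with exponentially small probability (Devroye, 1983).
3. Its mean is at least $1/\sqrt{528n}$, whatever the density, kernel and smoothing factor (Devroye, 1986).

The first is used on $T$. Outside $T$, the second shows that wrong selections are rare, and the third shows that they are rare in comparison with the risk of $g_n$.

Later work shortens part of this. The method of bounded differences (McDiarmid, 1989) gives a quick proof of the first theorem and reduces the second to universal consistency; see Devroye (1991) and Devroye and Lugosi (2001). The resulting proof, the simplest earlier one known to us, still needs universal consistency and the universal lower bound. Other ways of combining parametric and kernel estimates, such as those of Olkin and Spiegelman (1987) and Mazo and Portier (2018), are based on likelihoods and do not cover the halo rule.

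In this note we do not ask how often $t_n$ is wrongly selected. If $f$ is at distance $\delta>0$ from $T$, then selecting $t_n$ changes the error by at most $q_n$, and it does so on a sample where the resulting error is at least $\delta$. The *relative* change is therefore at most $q_n/\delta$ on every sample. This makes the second and third theorems unnecessary, and consistency is not needed either.

On $T$ we keep Devroye's union bound, and prove the required tail inequality by the standard martingale argument. The complete proof is in Section 3. Sections 4 and 5 deal separately with the normal class, where the smoothing factor depends on the data.

## 2. Definitions

Write $\|g\|=\int|g|$. The observations $X_1,\dots,X_n$ are independent, with density $f$ on $\mathbb R^d$. We are given a class $T$, an estimate $t_n$ with values in $T$, a second estimate $g_n$, and a number $q_n\ge0$. The **halo-based estimate** is

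$$f_n=\begin{cases}t_n&\text{if }\|t_n-g_n\|<q_n,\\ g_n&\text{otherwise.}\end{cases}$$

Put

$$J_n=\|g_n-f\|,\qquad R_n=\sup_{f\in T}\mathsf E J_n,\qquad \delta(f)=\inf_{t\in T}\|t-f\|.$$

Call a pair $(u,v)$ **admissible** if $u,v\ge0$ and $u+v\le q_n-R_n$.

The **kernel estimate** with smoothing factor $h>0$ is

$$g_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-d}K(x/h),$$

where $\int K=1$ and $\kappa=\|K\|<\infty$. The kernel may take negative values.

We call $f_n$ **asymptotically optimal** if

$$\mathsf E\|f_n-f\|\sim\begin{cases}\mathsf E\|t_n-f\|&\text{for every density }f\in T,\\ \mathsf E\|g_n-f\|&\text{for every density }f\notin T.\end{cases}$$

Here $a_n\sim b_n$ means $a_n-b_n=o(b_n)$.

## 3. The main theorem

**Lemma 1. The cost of selection.**

A. *If $\delta(f)>0$, then for every sample*

$$\|f_n-g_n\|\le\frac{q_n}{\delta(f)}\,\|f_n-f\|.$$

B. *If $f\in T$, $\|g_n\|+\|t_n\|\le M$, and $(u,v)$ is admissible, then*

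$$\mathsf E\|f_n-t_n\|\le M\,\{\mathsf P(J_n-\mathsf EJ_n\ge u)+\mathsf P(\|t_n-f\|>v)\}.$$

**Proof.** In part A, the left side vanishes unless $t_n$ is selected. In that case it is less than $q_n$, while $\|f_n-f\|\ge\delta(f)$ because $f_n\in T$.

In part B, if neither event occurs, then

$$\|g_n-t_n\|\le J_n+\|t_n-f\|<R_n+u+v\le q_n,$$

so $f_n=t_n$. Otherwise $\|f_n-t_n\|\le M$. ∎

The next lemma and its proof are classical (Hoeffding, 1963; Azuma, 1967; for the kernel estimate, Devroye, 1991).

**Lemma 2. The upper tail.** *For the kernel estimate with deterministic $h$, every $f$ and every $u\ge0$,*

$$\mathsf P(J_n-\mathsf EJ_n\ge u)\le e^{-nu^2/(8\kappa^2)}.$$

**Proof.** Replacing one observation changes $J_n$ by at most $s=2\kappa/n$. By independence,

$$V_i=\mathsf E(J_n\mid X_1,\dots,X_i)-\mathsf E(J_n\mid X_1,\dots,X_{i-1})$$

is an average of such changes, so $|V_i|\le s$. Convexity gives $e^{\lambda V_i}\le\cosh\lambda s+(V_i/s)\sinh\lambda s$, and $V_i$ has mean zero given $X_1,\dots,X_{i-1}$. Since $\sum V_i=J_n-\mathsf EJ_n$, successive conditioning yields

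$$\mathsf Ee^{\lambda(J_n-\mathsf EJ_n)}\le(\cosh\lambda s)^n\le e^{n\lambda^2s^2/2}.$$

Apply Markov's inequality with $\lambda=u/(ns^2)$. ∎

**Theorem 1. Asymptotic optimality** (Devroye, 1989, Theorem 2). *Let $g_n$ be the kernel estimate with deterministic $h=h_n$. Suppose that*

(i) *$T$ has an open complement in the $L_1$ metric;*

(ii) *$R_n\le q_n\to0$;*

(iii) *for every $f\in T$,*

$$\inf_{(u,v)\text{ admissible}}\left\{2e^{-nu^2/(32\kappa^2)}+\mathsf P(\|t_n-f\|>v)\right\}=o(\mathsf E\|t_n-f\|);$$

(iv) *$\|t_n\|$ is bounded by a constant independent of $n$.*

*Then $f_n$ is asymptotically optimal.*

**Proof.** By (iv) and $\|g_n\|\le\kappa$, there is a constant $M$ with $\|g_n\|+\|t_n\|\le M$. In particular, all risks are finite.

If $f\notin T$, then $\delta(f)>0$ by (i), and Lemma 1A gives

$$\big|\mathsf E\|f_n-f\|-\mathsf E\|g_n-f\|\big|\le\mathsf E\|f_n-g_n\|\le\frac{q_n}{\delta(f)}\,\mathsf E\|f_n-f\|.\tag{1}$$

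Since $q_n\to0$, the two risks are equivalent.

If $f\in T$, then

$$\big|\mathsf E\|f_n-f\|-\mathsf E\|t_n-f\|\big|\le\mathsf E\|f_n-t_n\|.\tag{2}$$

By Lemmas 1B and 2, the right side is at most $M$ times the infimum in (iii). It is thus $o(\mathsf E\|t_n-f\|)$. ∎

**The conditions of Theorem 1.** Inequality (1) holds for every estimate $g_n$ with finite risk. Outside $T$, therefore, $g_n$ may have a data-based smoothing factor, may be inconsistent, and need not be a kernel estimate. The equivalence is also uniform over the densities with $\delta(f)\ge\delta_n$, provided that $q_n/\delta_n\to0$. On $T$, the proof shows that the constant 32 in (iii) can be lowered to 8.

**Consistency and minimaxity.** The two companion results, Theorems 1 and 3 of Devroye (1989), follow as they do there. Since $\|f_n-g_n\|\le q_n$, consistency passes from $g_n$ to $f_n$ when $q_n\to0$. Taking suprema over $T$ in (2) and Lemma 1B gives the minimax result, with the deviation event read as "$\ge u$", as in the original proof.

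## 4. A case study: The normal class

Let $T$ now be the class of normal densities on the line, and let $n\ge2$. Let $\hat\mu$ be the sample mean and $\hat\sigma^2=n^{-1}\sum(X_i-\hat\mu)^2$. Take for $t_n$ the normal density with this mean and variance. Take for $g_n$ the kernel estimate with a symmetric unimodal density $K$ and $h=cn^{-1/5}\hat\sigma$, where $c>0$. An estimate is **minimax-optimal** if its maximal risk on $T$ is within a constant factor of the smallest possible one.

**Theorem 2. The normal class.**

A. *If $q_n\to0$, then $\mathsf E\|f_n-f\|\to0$ for every $f$ under which $h\to0$ and $nh\to\infty$ in probability.*

B. *If $q_n\to0$, and $q_n\ge R_n+c^*\sqrt{\log n/n}$ for some $c^*>2$ and all large $n$, then $f_n$ is asymptotically optimal.*

C. *The estimate $t_n$ is minimax-optimal. Under the lower bound on $q_n$ in part B, the same holds for $f_n$.*

D. *If $z\ge0$ and $q_n\ge R_n+(17+z)/\sqrt n$, then for all $f\in T$,*

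$$\mathsf E\|f_n-f\|\le\mathsf E\|t_n-f\|+4e^{-z^2/8}.$$

This contains Theorem 5 of Devroye (1989). Part B there requires $c^*>20$, and covers only densities whose standard deviation $\sigma$ satisfies $\mathsf E|\hat\sigma-\sigma|=o(n^{-2/5})$. Here all densities are covered.

Part D there assumes $q_n\ge R_n+(\sqrt a+\sqrt b)\sqrt{\log n/n}$ and has the remainder $3n^{-a/32}+5n^{-b/512}$. Its side conditions force $\sqrt{b\log n}>34$. We may thus take $z=\frac12\sqrt{b\log n}$, and obtain the smaller remainder $4n^{-b/32}$.

The proof is in the appendix. Outside $T$, inequality (1) suffices. On $T$, we use the fact that $\|g_n-t_n\|$ is independent of $(\hat\mu,\hat\sigma)$, which makes exponential bounds for these two statistics unnecessary.

## 5. Appendix: The proof of Theorem 2

Both estimates are equivariant under changes of location and scale. When $f\in T$ we may therefore assume that $f=\varphi$, the density of a standard normal variable $N$.

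### 5.1. Changes of location and scale

Let $p$ be a symmetric unimodal density and $p_s(x)=p(x/s)/s$. Then $p_s\ge p/s$ for $s\ge1$, and $p\ge sp_s$ for $s\le1$. Hence $\int\min(p,p_s)\ge\min(s,1/s)$, which gives the known bound (Devroye and Györfi, 1985, pp. 186–187)

$$\|p_s-p\|\le2(1-\min(s,1/s))\le2|s^2-1|.$$

For shifts, $\|\varphi(\cdot-m)-\varphi\|=2\mathsf P(|N|\le|m|/2)\le|m|$.

As in Devroye (1989), let $g_{n0}$ be the kernel estimate with the deterministic smoothing factor $h_0=cn^{-1/5}$. With $\Delta=2|\hat\sigma^2-1|$, the bounds above give

$$\|g_n-g_{n0}\|\le\Delta,\qquad\|t_n-\varphi\|\le\Delta+|\hat\mu|.\tag{3}$$

Since $n\hat\sigma^2$ is chi-square with $n-1$ degrees of freedom, $\mathsf E(\hat\sigma^2-1)^2=(2n-1)/n^2$. By the Cauchy–Schwarz inequality,

$$\mathsf E\Delta\le3/\sqrt n,\qquad\mathsf E|\hat\mu|\le1/\sqrt n.\tag{4}$$

### 5.2. The risk of $t_n$

**Lemma 3.** *Every estimate has maximal risk at least $1/(5\sqrt n)$ on $T$. The risk of $t_n$ is constant on $T$, and lies between $1/(5\sqrt n)$ and $4/\sqrt n$.*

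**Proof.** Constancy follows from equivariance, and the upper bound from (3) and (4). For the lower bound we use the two-point method of Le Cam (1973).

Let $p=\varphi$ and $r=\varphi(\cdot-n^{-1/2})$. Then $\|p-r\|\ge2\varphi(1/2)/\sqrt n\ge0.7/\sqrt n$. The joint densities $p^{\otimes n}$ and $r^{\otimes n}$ are normal with identity covariance, and their means are one unit apart. So the integral of their minimum is $\mathsf P(|N|>1/2)\ge0.6$. For any estimate $\psi$, the triangle inequality gives

$$\mathsf E_p\|\psi-p\|+\mathsf E_r\|\psi-r\|\ge\|p-r\|\int\min(p^{\otimes n},r^{\otimes n})\ge\frac{0.42}{\sqrt n}.$$

One of the two risks thus exceeds $1/(5\sqrt n)$. ∎

### 5.3. The distance between the two estimates

**Lemma 4.** *For $f\in T$ and $z\ge0$, the distance $D=\|g_n-t_n\|$ satisfies*

$$\mathsf P\left(D\ge R_n+\frac{17+z}{\sqrt n}\right)\le2e^{-z^2/8}.$$

**Proof.** Put $Y_i=(X_i-\hat\mu)/\hat\sigma$. The substitution $x=\hat\mu+\hat\sigma y$ shows that

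$$D=\int\Big|\frac1n\sum_{i=1}^nK_{h_0}(y-Y_i)-\varphi(y)\Big|\,dy.$$

The vector $(X_i-\hat\mu)_i$ is independent of $\hat\mu$. It is standard normal in a hyperplane, so its direction is independent of its length. Thus $(Y_i)_i$, and with it $D$, is independent of $(\hat\mu,\hat\sigma)$. This is a familiar instance of the theorem of Basu (1955).

Let $Z=\|g_{n0}-\varphi\|$ and $W=2\Delta+|\hat\mu|$. By (3) and (4),

$$D\le Z+W,\qquad\mathsf EZ\le R_n+3/\sqrt n,\qquad\mathsf EW\le7/\sqrt n.$$

The event $\{W\le14/\sqrt n\}$ is independent of $D$, and has probability at least $1/2$ by Markov's inequality. Intersecting with it, we get

$$\frac12\,\mathsf P\left(D\ge R_n+\frac{17+z}{\sqrt n}\right)\le\mathsf P\left(Z-\mathsf EZ\ge\frac z{\sqrt n}\right).$$

By Lemma 2 with $\kappa=1$, the right side is at most $e^{-z^2/8}$. ∎

### 5.4. The proof of Theorem 2

Part A is obtained as in the original paper, and is not used in the other parts. If $K$ is a density and a data-based $h$ satisfies $h\to0$ and $nh\to\infty$ in probability, then $J_n\to0$ in probability (Devroye and Györfi, 1985, p. 148). Now use $J_n\le2$ and $\|f_n-g_n\|\le q_n$.

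Under the hypothesis of part D, Lemma 4 gives

$$\mathsf E\|f_n-t_n\|\le2\mathsf P(D\ge q_n)\le4e^{-z^2/8}$$

for all $f\in T$. Part D follows from (2).

For parts B and C, take $z=c^*\sqrt{\log n}-17$ with $n$ large. The last bound becomes $n^{-(c^*)^2/8+o(1)}=o(n^{-1/2})$. By (2) and Lemma 3, $\mathsf E\|f_n-f\|\sim\mathsf E\|t_n-f\|$ uniformly on $T$, and part C holds.

Finally, a weak limit of normal laws is normal or degenerate, so $\delta(f)>0$ for every non-normal density $f$. Inequality (1) completes part B. ∎

**An explicit threshold.** For $K(x)=\frac34(1-x^2)_+$, the bias and variance computation of Devroye (1989) makes part B explicit. Here $\int x^2K=1/5$ and $\int K^2=3/5$, so Taylor's formula and the Cauchy–Schwarz inequality give

$$\mathsf EZ\le\frac{h_0^2}{10}\|\varphi''\|+\sqrt{\frac3{5nh_0}}\int\sup_{|y-x|\le h_0}\sqrt{\varphi(y)}\,dx.$$

We have $\|\varphi''\|=\sqrt{8/(\pi e)}$, and the integral equals $(8\pi)^{1/4}+2h_0(2\pi)^{-1/4}$. By (3) and (4),

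$$R_n\le Cn^{-2/5}+O(n^{-1/2}),\qquad C=c^2\sqrt{\frac2{25\pi e}}+(8\pi)^{1/4}\sqrt{\frac3{5c}}.$$

A slight decrease of $c^*$ absorbs the $O(n^{-1/2})$ term. So $R_n$ may be replaced by $Cn^{-2/5}$ in parts B and C.
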